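# When Does Representation Alignment Generalize? Two Domains with Invariance Preservation, No Finite Number without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuong et al. (2025) argue that domain generalization (DG) algorithms fail with limited domains because they pursue invariance without preserving the invariant features. We determine how much this preservation matters for representation alignment, in the standard Gaussian latent model and for ReLU networks of any size. If the encoder preserves the causal factors, alignment on two domains with ordered spurious covariances forces it to ignore the spurious factors. If it may discard just seven label-irrelevant causal coordinates, no finite number of generic domains suffices. Some exactly aligned network then beats the invariant predictor in training and loses to it when the spurious correlation is reversed. With strong spurious features, its error is near 0 in training and near 1 after reversal. We also characterize what alignment alone enforces: given enough label-irrelevant coordinates, a classifier is a limit of exactly aligned networks if and only if it remains aligned under every rescaling of the latent noise.

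## 1 Introduction

A DG method sees finitely many domains and must predict well on new ones. Whether its constraints can exclude spurious features is understood mainly for linear encoders.

*Invariant prediction* asks for one classifier that is optimal in every domain (Arjovsky et al., 2019). Rosenfeld et al. (2021) analyzed it in a Gaussian latent model and found nonlinear predictors that nearly satisfy its constraint but fail on distant domains.

*Representation alignment* matches feature distributions across domains (Ganin et al., 2016; Y. Li et al., 2018). For linear encoders and generic spurious covariances, Chen et al. (2022) showed that logarithmically many domains suffice, and asked about nonlinear models. For arbitrary measurable encoders, Lyapunov's convexity theorem (1940) gives aligned spurious features for any finite set of atomless domains. Neither result settles the case of finite ReLU networks. Exact alignment imposes a continuum of equations, and approximation does not preserve them.

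*Necessary conditions* are the subject of Vuong et al. (2025). They propose that alignment must be paired with an invariance-preserving encoder, and regard invariance itself as unverifiable with limited domains. They do not quantify what the pairing gains. Table 1 summarizes our answer.

**Table 1.** Conditions on a ReLU encoder, with $d$ spurious dimensions.

| Condition | Training domains | Outcome |
|---|---|---|
| Alignment, all causal factors preserved | 2 ordered or $d+1$ generic | Invariance |
| Alignment alone | Any finite number | Alignment at every noise level |
| Alignment, all but seven causal coordinates preserved | Any finite number | Spurious solutions win |
| Alignment to a Gaussian law | 2 ordered or $d+1$ generic | Invariance |

**1. Preservation makes alignment sufficient.** The number of domains needed does not depend on the size of the encoder or of the generator (Theorem 3.1).

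**2. A necessary and sufficient description of alignment.** We identify the closure of the set of exactly aligned ReLU classifiers (Theorem 3.2).

**3. Why alignment fails.** In a fixed latent dimension, no number of generic domains can replace preservation (Theorem 3.3). Section 5 gives an observable constraint that restores the guarantee.

## 2 Preliminaries

### 2.1 Domain Generalization Setting

A *network* is a continuous piecewise affine map with finitely many polyhedral pieces. These are exactly the maps computed by finite ReLU networks (Arora et al., 2018). A hypothesis is $h\circ g$, where the encoder $g$ is a network and the head $h$ is measurable. We use the 0–1 loss and assume population access to $K\ge2$ training domains.

### 2.2 Data Generation Process

We use the model of Rosenfeld et al. (2021), with the general covariances of Chen et al. (2022). The label $Y$ is uniform on $\{\pm1\}$. In domain $e$, the causal and spurious factors are independent given $Y$, with

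$$Z_c\sim\mathcal N(Y\mu_c,\Sigma_c)\ \text{ in }\mathbb R^{d_c},\qquad Z_s\sim\mathcal N(Y\mu_e,\Sigma_e)\ \text{ in }\mathbb R^{d},\qquad X=\psi(Z_c,Z_s).$$

Here $\psi$ is a network, $\mu_c\neq0$, and all covariances are positive definite. After a linear change of coordinates, $Z_c=(T,V)$. The scalar $T$ carries all the label information in $Z_c$, and $V$ is standard Gaussian and independent of $(T,Y,Z_s)$.

A domain at *temperature* $\lambda>0$ has all its covariances multiplied by $\lambda^2$. The *reversed* domain $\bar e$ has $\mu_e$ replaced by $-\mu_e$.

Let $R^*$ be the Bayes error from $Z_c$. In the equal mixture of $e$ and $\bar e$, the factor $Z_s$ is independent of $(Z_c,Y)$. Hence every classifier satisfies

$$\operatorname{err}_e+\operatorname{err}_{\bar e}\ge2R^*.\tag{1}$$

### 2.3 Assumptions on the Domains

**Assumption 2.1 (Covariance diversity).** One of the following holds:

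1. $\Sigma_e-\Sigma_{e'}$ is positive definite for some $e,e'$.
2. $K\ge d+1$, and the upper triangular entries of $\Sigma_1,\dots,\Sigma_{d+1}$ are algebraically independent over $\mathbb Q$.

**Assumption 2.2 (Distinct domains).** The matrices $\Sigma_e$ are distinct, the $2K$ vectors $\pm\mu_e$ are distinct, and some network recovers $(Z_c,Z_s)$ from $X$.

For $K\ge d+1$, the parameter conditions in both assumptions hold almost everywhere. In the isotropic model $\Sigma_e=\sigma_e^2I$, they hold almost everywhere for every $K\ge2$. Our positive and negative results therefore apply to the same data.

## 3 Alignment: Necessity and Sufficiency

### 3.1 Conditions for Invariance

An encoder $g$ is

- *aligned* if the law of $g(X)$ given $Y=y$ is the same in all training domains, for both $y$;
- *invariant* if $g(\psi(z_c,z_s))$ does not depend on $z_s$;
- *preserving* if $Z_c$ is almost surely a fixed measurable function of $g(X)$.

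Preservation is Necessary-Condition-2 of Vuong et al., applied to the full invariant representation $Z_c$.

**Theorem 3.1 (Preservation makes alignment sufficient).** *Under Assumption 2.1, every aligned, preserving network is invariant.* (Proof in Appendix A.2.)

With its optimal training head, such an encoder has error $R^*$ on every domain with the same law of $(Z_c,Y)$, whatever happens to $Z_s$. By (1), this is minimax optimal.

The proof also covers the subspace representation alignment (SRA) of Vuong et al. in their causal model, where $Y$ depends only on $Z_c$ and alignment is conditional on $\mathbb P(Y\mid Z_c)$. There we need $Z_s\mid Z_c\sim\mathcal N(\mu_e(Z_c),\Sigma_e)$, while $Z_c$ may have any positive, domain-dependent density.

We next remove preservation.

**Theorem 3.2 (What alignment enforces).** *Suppose Assumption 2.2 holds. Let $\Xi\in\mathbb R^k$ consist of $Z_s$, $T$ and any subset of the coordinates of $V$, and suppose at least $k+6$ coordinates of $V$ remain. For a measurable set $A\subseteq\mathbb R^k$, the following are equivalent.*

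*(a) There are aligned scalar networks $J_i$ such that $\mathbf 1[J_i(X)>0]\to\mathbf 1_A(\Xi)$ in probability on the training domains.*

*(b) At every temperature and for both $y$, the probability $\mathbb P^e(\Xi\in A\mid Y=y)$ does not depend on $e$.*

(Proof in Appendix A.5.)

Alignment is imposed only at temperature 1, but a finite network is then forced to satisfy it at all temperatures. Up to approximation, nothing further is forced.

### 3.2 Why Does Alignment Fail?

**Theorem 3.3 (No finite number of domains suffices).** *Suppose Assumption 2.2 holds and $d_c\ge8$. The numbers $K\ge2$ and $d\ge1$ are arbitrary.*

1. *There are an aligned network $g$, a head $h$ and $\gamma>0$ such that $h\circ g$ has error $R^*-\gamma$ on every training domain.*
2. *For every $\varepsilon>0$ there is $L_0$ with the following property. If all $\mu_e$ are multiplied by any $L\ge L_0$, some aligned network and head have error at most $\varepsilon$ on every training domain and at least $1-\varepsilon$ on every reversed domain.*

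*In both parts, $g$ retains $T$ and all but seven coordinates of $V$.* (Proof in Appendix A.5.)

By part 1 and (1), **every** sufficiently accurate minimizer of training error subject to alignment uses spurious features and is worse than the invariant predictor on every reversed domain. Retaining all the label-relevant causal information does not prevent this.

**Example.** One causal coordinate already masks a spurious feature on two domains. Let $V\sim\mathcal N(0,1)$ and $U\sim\mathcal N(0,\sigma^2)$ be independent, with $\sigma\in\{1,2\}$. Let $J(v,u)$ be the following continuous function, clipped to $[\frac13,\frac23]$:

$$\operatorname{med}(1-2v,u,1-v)\ \ (v\ge\tfrac16),\qquad \tfrac12+v\ \ (|v|\le\tfrac16),\qquad \operatorname{med}(|v|,1-u,2|v|)\ \ (v\le-\tfrac16).$$

The three branches agree at $v=\pm\frac16$ after clipping. Write $\Phi$ for the standard normal distribution function and $\Delta(t)=\Phi(t)-\Phi(t/2)$. For $\frac13\le t<\frac23$,

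$$\mathbb P(J>t)=c(t)+\Delta(1-t)\,\mathbb P(U>t)+\Delta(t)\,\mathbb P(U<1-t),$$

where $c$ does not depend on $\sigma$. Changing $\sigma$ from 1 to 2 changes the two probabilities by $\Delta(t)$ and $-\Delta(1-t)$. The changes cancel, so $J$ has the same law in both domains. The general construction achieves such a cancellation for all $K$ domains without letting the dimension grow with $K$.

## 4 Understanding the DG Literature via Preservation

### 4.1 Representation Alignment

The algorithm of Chen et al. (2022) keeps as many dimensions as it can, and so preserves the causal subspace. Wang et al. (2022) recover that subspace from covariance differences. Both are linear. Theorem 3.1 shows that alignment with preservation still works for nonlinear generators and encoders, and Theorem 3.3 shows that alignment alone does not.

The closest nonlinear identification results restrict the model in other ways. Ahuja, Mansouri and Wang (2024) obtain block-affine identification using polynomial decoders and reconstruction. Kivva et al. (2022) treat weakly injective piecewise affine maps, and Wu (2026) treats maps whose affine branches are invertible. These last two compare Gaussian densities branch by branch. For dimension-reducing encoders, the densities also contain Gaussian measures of polyhedral slices, which Appendix A.1 handles.

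### 4.2 Invariant Prediction

The nonlinear counterexample of Rosenfeld et al. (2021) has a small invariance penalty and fails far from the training data. Our counterexamples to alignment have penalty exactly zero, so no penalty weight removes them.

### 4.3 Information Bottleneck

Vuong et al. warn that compression may remove invariant information. Our results show that even label-irrelevant invariant information matters. An encoder that must report $V$ cannot use it to hide spurious features. An encoder that may discard $V$ can.

## 5 A Necessity-Preserving Constraint

Preservation refers to unobserved factors. It can be replaced by matching the features to a prior, a device used in DG by H. Li et al. (2018). Call $g$ *Gaussian-aligned* if it is aligned and its class-conditional laws are Gaussian.

**Corollary 5.1.** *Under Assumption 2.1, every Gaussian-aligned network is invariant. If its output is $d_c$-dimensional and nondegenerate, it is also preserving.* (Proof in Appendix A.2.)

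If a network recovers $Z_c$ from $X$, that network is Gaussian-aligned. Minimizing training error under this constraint then yields error $R^*$ on every domain with the same law of $(Z_c,Y)$.

## 6 Conclusion

For ReLU encoders in the Gaussian latent model, preservation changes the number of domains required by alignment from infinite to two when the covariances are ordered, and to at most $d+1$ when they are generic.

These results concern exact population constraints. They give no bound on the size of the spurious networks and make no claim about gradient descent. The constant seven is not claimed to be optimal. Theorems 3.2 and 3.3 do not cover domains that share a covariance or a mean.

## References

- Ahuja, Mansouri, Wang (2024). Multi-domain causal representation learning via weak distributional invariances. arXiv:2310.02854.
- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
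- Arora, Basu, Mianjy, Mukherjee (2018). Understanding deep neural networks with rectified linear units. ICLR.
- Chen, K.-T. (1977). Iterated path integrals. Bull. Amer. Math. Soc. 83.
- Chen, Rosenfeld, Sellke, Ma, Risteski (2022). Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913.
- Deneufchâtel, Duchamp, Hoang Ngoc Minh, Solomon (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497.
- Ganin et al. (2016). Domain-adversarial training of neural networks. JMLR 17.
- Kivva, Rajendran, Ravikumar, Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
- Li, H., Pan, Wang, Kot (2018). Domain generalization with adversarial feature learning. CVPR.
- Li, Y., et al. (2018). Deep domain generalization via conditional invariant adversarial networks. ECCV.
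- Lyapunov (1940). Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR 4.
- Plackett (1954). A reduction formula for normal multivariate integrals. Biometrika 41.
- Rosenfeld, Ravikumar, Risteski (2021). The risks of invariant risk minimization. arXiv:2010.05761.
- Vapnik, Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16.
- Vuong et al. (2025). Why domain generalization fail? A view of necessity and sufficiency. arXiv:2502.10716.
- Wang, Si, Li, Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. ICML.
- Wu (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

## A Theoretical Development

Throughout, $N$ is a standard Gaussian vector and $\phi=\Phi'$.

### A.1 Alignment Persists at Every Temperature

**Proposition A.1.** *Let $G,G'$ be scalar networks such that $G(N)$ and $G'(N)$ have the same law. Then:*

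*(a) $G(\lambda N)$ and $G'(\lambda N)$ have the same law for every $\lambda>0$;*

*(b) the nonzero gradients of $G$ and of $G'$ have the same set of norms.*

We differentiate Gaussian measures of polyhedra recursively, in the spirit of Plackett (1954), and use the integrability relations of the resulting iterated integrals (K.-T. Chen, 1977).

**Lemma A.2.** *Let $h_1,\dots,h_r$ be distinct affine functions on $\mathbb R$ with positive slopes. Let the $g_i$ be linear combinations of iterated integrals of the functions $(\Phi\circ h_j)'$, including the empty integral 1. Let the $q_i$ be real polynomials with pairwise nonconstant differences. If $\sum_i g_ie^{q_i}=0$ on an interval, then every $g_i=0$.*

*Proof.* Let $\mathcal K$ be the differential field generated by $\mathbb R(x)$ and the exponentials of real polynomials. Taking dominant terms shows that the $e^{q_i}$ are linearly independent. It also shows that each nonzero element of $\mathcal K$ equals $\varrho(x)e^{q(x)}(1+O(e^{-cx}))$ as $x\to+\infty$, with $\varrho$ rational, $q$ polynomial and $c>0$.

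We use Theorem 1 of Deneufchâtel et al. (2011): the iterated integrals of $u_1,\dots,u_r\in\mathcal K$ from a fixed base point are linearly independent over $\mathcal K$ if no nontrivial constant combination of the $u_j$ has an antiderivative in $\mathcal K$. The lemma follows once this hypothesis is checked.

If it fails, some nontrivial sum $\sum_jc_j(1-\Phi(h_j))$ lies in $\mathcal K$. Let $h$ be the eventually smallest $h_j$ with $c_j\ne0$. The other terms are exponentially smaller, so $1-\Phi(h)=\varrho e^q(1+O(e^{-cx}))$. Since $(1-\Phi(h))/\phi(h)\sim1/h$, the polynomial $q+h^2/2$ is constant. This ratio therefore has the asymptotic series of a rational function, which converges. But its series is $\sum_i(-1)^i(2i-1)!!\,h^{-2i-1}$, which diverges. ∎

A *letter* is a linear form $h=\alpha t+\beta s$ that is either *moving* ($\alpha>0$) or *static* ($\alpha=0<\beta$). Every nonzero form is a letter up to sign, and $d\Phi(-h)=-d\Phi(h)$. A *sector* is a set $\{(t,s):s>0,\ t/s\in I\}$, with $I$ an open interval.

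On a sector, let $W_0$ be the constants. Let $W_j$ consist of the functions whose differential is a finite sum

$$df=\sum_hf_h\,d\Phi(h),\qquad f_h\in W_{j-1}.$$

Put $W=\bigcup_jW_j$. By induction, the restriction of an element of $W$ to a segment is a combination of iterated integrals as in Lemma A.2. Restricting to segments in generic directions gives, for distinct quadratic forms $q$ and $g_q\in W$,

$$\sum_qg_qe^{-q/2}=0\quad\Longrightarrow\quad\text{every }g_q=0.\tag{2}$$

In particular, the $f_h$ are unique. They define linear maps $\partial_h:W_j\to W_{j-1}$.

**Lemma A.3.** *For vectors $u_i\in\mathbb R^m$ and linear forms $h_i$, the function $\mathbb P(u_i\cdot N\le h_i(t,s)\text{ for all }i)$ lies in $W$ on every sector avoiding a certain finite set of rays.*

*Proof.* Induct on $m$. Normalize the nonzero $u_i$ to unit length, and exclude the zero sets of the nonzero forms among $h_i$ and $h_i\pm h_j$. A constraint with $u_i=0$ then holds throughout the sector or fails throughout, which settles $m=0$. Among constraints with equal normals, keep the strongest. Opposite normals either make the probability identically zero or bound a slab of positive width.

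In the remaining case, Fubini's theorem gives the differential $\sum_iA_i\,d\Phi(h_i)$, where $A_i$ is the standard Gaussian measure of

$$\{z\in u_i^\perp:\ u_j\cdot z\le h_j-(u_j\cdot u_i)h_i\ \text{ for }j\ne i\}.$$

Apply the induction hypothesis to each $A_i$. ∎

**Lemma A.4.** *Suppose $f\in W$ vanishes on $s=1$, and $\partial_cf=0$ for every static letter $c$. Then $f=0$.*

*Proof.* If $g\in W$ vanishes on $s=1$, differentiating in $t$ and applying Lemma A.2 shows that

$$\partial_hg=0\text{ on }s=1\quad\text{for every moving }h.\tag{3}$$

For any $g\in W$, the identity $d(dg)=0$ reads $\sum_{k,l}(\partial_l\partial_kg)\,\phi(k)\phi(l)\,dl\wedge dk=0$. By (2), the terms with a given value of $k^2+l^2$ sum to zero. Take this value to be $h^2+c^2$, with $h$ moving and $c$ static. Comparing coefficients shows that $(h,c)$ and $(c,h)$ are the only such pairs containing a static letter. Since $dc\wedge dh\neq0$,

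$$\partial_c\partial_hg=\partial_h\partial_cg+\sum_{k,l\text{ moving}}\kappa_{kl}\,\partial_l\partial_kg\tag{4}$$

for some constants $\kappa_{kl}$.

We claim that every $\partial_{h_r}\cdots\partial_{h_1}f$ vanishes on $s=1$. Induct on the number of static letters, and then on the first index $i$ at which one occurs. With no static letters, use (3). If $i=1$, use the hypothesis. Otherwise apply (4) at positions $i-1,i$. Each resulting term has fewer static letters or an earlier first one. This proves the claim.

All sufficiently long derivatives of $f$ vanish identically. A function killed by every $\partial_h$ is constant, so it is zero if it vanishes on $s=1$. Descending induction on the length gives $f=0$. ∎

*Proof of Proposition A.1.* Write $G(z)=a_j\cdot z+b_j$ on full-dimensional convex polyhedra $R_j$ that tile the space. Then $G_s(z):=sG(z/s)$ equals $a_j\cdot z+sb_j$ on $sR_j$. Let $D(t,s)=\mathbb P(G_s(N)\le t)$.

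For $a_j\ne0$, put $h_j=(t-b_js)/|a_j|$. Piece $j$ contributes the density $\rho_j=A_j\phi(h_j)/|a_j|$, where $A_j$ is the conditional probability of $N\in sR_j$ given $a_j\cdot N/|a_j|=h_j$. Work on a sector where all $A_j\in W$, by Lemma A.3, and which avoids the rays $t=b_js$ of the flat pieces. There $D$ is continuous and $\partial D/\partial t=\sum_j\rho_j$.

Because $G$ is continuous, $s\mapsto G_s(z)$ is uniformly Lipschitz, with derivative $b_j$ for $z$ in the interior of $sR_j$. Let $\chi$ be smooth, with $\chi'$ compactly supported inside the section of the sector at $s$. Then

$$-\frac d{ds}\int\chi'D\,dt=\frac d{ds}\mathbb E\chi(G_s(N))=\sum_jb_j\int\chi'\rho_j\,dt.$$

Hence $\partial D/\partial s=-\sum_jb_j\rho_j$, and so $dD=\sum_jA_j\,d\Phi(h_j)$. Only moving letters occur.

Define $D'$ in the same way from $G'$. Lemma A.4 gives $D=D'$ off finitely many rays, and right-continuity in $t$ extends this everywhere. Taking $s=1/\lambda$ proves (a).

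For (b), all $A_j$ are nonnegative, and each is positive on an open set. So $\partial_{h_j}D'=\partial_{h_j}D\ne0$ on some sector. Thus $G'$ has a piece with letter $h_j$, and its gradient has norm $|a_j|$. Exchange $G$ and $G'$ to finish. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 5.1

**Lemma A.5.** *Under Assumption 2.1, there is no nonempty finite set $\mathcal A\subset\mathbb R^d\setminus\{0\}$ for which $\{a^\top\Sigma_ea:a\in\mathcal A\}$ is independent of $e$.*

*Proof.* In case 1, the maxima of two of these sets differ.

In case 2, the resultant of the quadratic forms $\Sigma_2,\dots,\Sigma_{d+1}$ is nonzero. Hence $\max_{2\le e\le d+1}|a^\top\Sigma_ea|\ge c|a|^2$ on $\mathbb C^d$ for some $c>0$. Choose a positive rational $\epsilon$ with $\epsilon\|\Sigma_1\|<c$. By algebraic independence, some field automorphism $\tau$ of $\mathbb C$ sends $\Sigma_1$ to $\epsilon\Sigma_1$ and fixes $\Sigma_2,\dots,\Sigma_{d+1}$.

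Apply $\tau$ to the supposed equalities of sets, and take $a\in\tau\mathcal A$ of largest norm. Some set with $e\ge2$ contains a number of modulus at least $c|a|^2$. The set for $e=1$ does not. ∎

*Proof of Theorem 3.1.* Draw the domain $E$ uniformly. Let $\Gamma=Y$, or $\Gamma=\mathbb P(Y\mid Z_c)$ for SRA. Alignment says that $g(X)$ is independent of $E$ given $\Gamma$. Since $Z_c$ is a function of $g(X)$, the independence also holds given $(\Gamma,Z_c)$.

Let $G$ be a coordinate of $g\circ\psi$. For almost every $z$, the network $G(z,\cdot)$ therefore has the same law under $K$ Gaussians with covariances $\Sigma_e$. By Proposition A.1(b), its set $\mathcal A$ of nonzero gradients has $\{a^\top\Sigma_ea:a\in\mathcal A\}$ independent of $e$. Lemma A.5 gives $\mathcal A=\emptyset$. So $G(z,\cdot)$ is constant for almost every $z$, and for every $z$ by continuity. ∎

*Proof of Corollary 5.1.* Fix a class, and use Proposition A.1(b) to compare a coordinate of $g\circ\psi$ with an affine function having the same law. Every nonzero gradient $(a_c,a_s)$ has $a_c^\top\Sigma_ca_c+a_s^\top\Sigma_ea_s$ equal to the common variance. Lemma A.5 gives $a_s=0$.

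A network $\mathbb R^m\to\mathbb R^m$ that preserves a nondegenerate Gaussian law is affine (Kivva et al., 2022, Appendix D). After affine normalization, this shows in the second case that $g(X)$ is an invertible affine function of $Z_c$. ∎

### A.3 Tools for Exact Alignment

A *step family* is a finite sum

$$f_t(z)=\sum_ic_i\prod_{\ell\in\mathcal L_i}\mathbf 1[\ell(z)>t],\qquad c_i\in\mathbb Q,$$

where the *walls* $\ell$ are nonconstant affine functions. Empty products are allowed.

Fix $n\ge3$, and consider a step family on $\mathbb R^n$ none of whose walls vanishes at the origin. Its *profile* $\rho(r)$ is the average of $f_0$ over the sphere of radius $r$. The profile extends continuously to $[0,\infty]$.

Suppose $Z$ is Gaussian, and the linear parts of the walls in each term of a step family span at most $n$ dimensions. Replace the walls of each term by affine functions of $N\in\mathbb R^n$ with the same joint law. We call the result a *copy* of the family under $Z$. It has the same expectation for every $t$ and at every temperature. Each copied term is unique up to an orthogonal map, so the profile of a copy is well defined when no wall vanishes at the mean of $Z$.

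We will use the family

$$\theta^\ell_t=\mathbf 1[\ell>t]+\mathbf 1[-\ell>t]-1.$$

It increases with both of its indicators, yet its profile is zero.

**Lemma A.6 (Rotation averaging).** *Take finitely many step families on $\mathbb R^n$ with no wall vanishing at the origin, and let $\eta>0$. There are $\delta>0$ and rotations $O_1,\dots,O_M$ such that each family $f$, with profile $\rho$, satisfies*

$$\Big|\frac1M\sum_if_t(O_ix)-\rho(|x|)\Big|\le\eta\qquad\text{for all }x\text{ and }|t|\le\delta.$$

*Proof.* For small $\delta$, the slab $\{|\ell|\le\delta\}$ misses a fixed ball about the origin. Its normalized measure on spheres about the origin therefore tends to zero with $\delta$, uniformly in the radius. So for a Haar-random rotation $O$ and small $\delta$, the expectation $\mathbb Ef_t(Ox)$ is uniformly within $\eta/2$ of $\rho(|x|)$.

As a function of the matrix $O$, each term of $f_t(Ox)$ is a multiple of the indicator of an intersection of boundedly many halfspaces. These sets form a VC class. By the uniform law of large numbers (Vapnik and Chervonenkis, 1971), sufficiently many independent rotations work with positive probability. ∎

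**Lemma A.7 (Realization).** *Let $H:\{0,1\}^m\to\mathbb Q$ be nondecreasing, and let $\ell_1,\dots,\ell_m$ be affine, with repetitions allowed. Suppose $H_t(z):=H\big((\mathbf 1[\ell_i(z)>t])_i\big)$ lies in $[0,1]$ for all $z$ and $|t|\le\delta$. For every $\varepsilon>0$ there are a network $J(z,w)\in[-\delta,\delta]$ and a function $p(t)\in[1-\varepsilon,1]$ such that, for standard Gaussian $w\in\mathbb R^2$,*

$$\mathbb P_w(J(z,w)>t)=p(t)H_t(z)\qquad(-\delta\le t<\delta).$$

*Proof.* Clip $H$ to $[0,1]$, and let $Q\ge3$ be a common denominator of its values. Then $H=Q^{-1}\sum_{i=1}^Q\mathbf 1[H\ge i/Q]$. Each summand is a monotone Boolean function. It therefore evaluates to $\mathbf 1[G_i(z)>t]$, where $G_i$ is a maximum of minima of walls, clipped to $[-\delta,\delta]$. For constant summands use $G_i=\pm\delta$.

Divide the plane into $Q$ congruent wedges with apex at the origin. On wedge $i$, let $\kappa(w)$ be the smaller of the distances to its two bounding lines, and set

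$$J(z,w)=\min\{G_i(z),\,-\delta+C\kappa(w)\}.$$

This equals $-\delta$ on all wedge boundaries, so it is a network. By rotational symmetry, the formula holds with $p(t)=\mathbb P(C\kappa(w)>t+\delta)$. Take $C$ large. ∎

The next lemma isolates each domain exactly, using only two noise coordinates.

**Lemma A.8 (Dual families).** *Let $U\sim\mathcal N(\alpha_e,\sigma_e^2)$ in domain $e$, where the $\sigma_e$ are distinct and the $2K$ numbers $\pm\alpha_e$ are distinct. Let $v\in\mathbb R^2$ be an independent standard Gaussian. Given $\rho^+,\rho^-\in C[0,\infty]$ with $\rho^-(\infty)=0$, and $\varepsilon>0$, there are step families $f^{j,\pm}(u,v)$ for $1\le j\le K$, and $F^\pm$ on $\mathbb R^n$, such that:*

1. *$f^{j,+}$ is even in $u$ and $f^{j,-}$ is odd in $u$;*
2. *$\mathbb E_ef_t^{j,\pm}(U,v)=\mathbf 1[e=j]\,\mathbb EF_t^\pm(N)$, for every $t$ and at every temperature;*
3. *no wall of $f^{j,\pm}$ vanishes at any $(\pm\alpha_e,0)$, and no wall of $F^\pm$ vanishes at the origin;*
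4. *the profile of $F^\pm$ is uniformly within $\varepsilon$ of $\rho^\pm$.*

*Proof.* **Step 1: exact identities.** Choose $b,p_1,\dots,p_K\in\mathbb R^2$ and a positive definite $2\times2$ matrix $C$. Let $I_t(x)$ be either the halfplane indicator $\mathbf 1[x_1>t]$ or the quadrant indicator $\mathbf 1[x_1>t,\,x_2>t]$. For a permutation $\pi$ of $[K]$, signs $\beta\in\{\pm1\}^K$ and $S\subseteq[K]$, put

$$m_S=b+\sum_{e\in S}\beta_e\alpha_ep_{\pi(e)},\qquad C_S=C+\sum_{e\in S}\sigma_e^2p_{\pi(e)}p_{\pi(e)}^\top.$$

With weights $\chi^+=\operatorname{sgn}\pi$ and $\chi^-=\operatorname{sgn}\pi\prod_e\beta_e$, define

$$F^\pm_t(x)=\sum_{\pi,\beta}\chi^\pm\,I_t\big(m_{[K]}+C_{[K]}^{1/2}(x_1,x_2)^\top\big),$$

$$f^{j,\pm}_t(u,v)=\sum_{\pi,\beta}\chi^\pm\,I_t\big(\beta_jp_{\pi(j)}u+m_{[K]\setminus j}+C_{[K]\setminus j}^{1/2}v\big).$$

Flipping $\beta_j$ proves property 1. In domain $j$, the arguments of corresponding terms in the two sums have the same Gaussian law. In domain $e\ne j$, exchanging $(\pi(e),\beta_e)$ with $(\pi(j),\beta_j)$ preserves the law of the argument and negates the weight. Both facts hold at every temperature, which proves property 2. Property 3 holds when each coordinate of $b$ avoids finitely many values.

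Properties 1–3 survive rational linear combinations. It remains to show that the resulting profiles span a dense subspace.

**Step 2: density away from infinity.** Fix a parity. Halfplane profiles vanish at infinity, because the weights sum to zero. We show that their span is dense in $C_0[0,\infty)$. By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\nu$ on $[0,\infty)$ annihilating them is zero.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and put

$$\Psi(z)=\int\mathbb E\,e^{i\sqrt z\,r\omega_1}\,d\nu(r).$$

Only first coordinates matter for halfplanes, so treat the $p_j$ as scalars and write $z=C_{11}$. As $b_1$ varies, annihilation says that the tail function of a finite signed measure on $\mathbb R$ vanishes at all but finitely many points. That measure is zero. Its Fourier transform at 1 gives

$$\sum_\pi\operatorname{sgn}\pi\ \prod_e\tau_e(p_{\pi(e)})\ \Psi\Big(z+\sum_e\sigma_e^2p_{\pi(e)}^2\Big)=0\tag{5}$$

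for all $z>0$ and $p\in\mathbb R^K$, where $\tau_e(p)=e^{i\alpha_ep}\pm e^{-i\alpha_ep}$.

Equation (5) is preserved by averaging right translates of $\Psi$, so it suffices to treat smooth $\Psi$. Applying any mixed derivative in $p$ at $p=0$ gives $P(d/dz)\Psi=0$. Here the polynomial $P(\kappa)$ is the same derivative of

$$\det\big[\tau_e(p_j)\exp(\kappa\sigma_e^2p_j^2)\big]_{e,j}.$$

For each $\kappa\in\mathbb C$, the functions $p\mapsto\tau_e(p)\exp(\kappa\sigma_e^2p^2)$ are linearly independent, since the exponents $\pm i\alpha_ep+\kappa\sigma_e^2p^2$ are distinct. The determinant is thus a nonzero entire function of $p$, and some $P$ is nonzero at $\kappa$.

The polynomials $P$ have no common root, so they generate the unit ideal. Hence $\Psi=0$. Finally, $\xi\mapsto\Psi(|\xi|^2)$ is the Fourier transform of the rotation-invariant measure on $\mathbb R^n$ with radial part $\nu$. So $\nu=0$.

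**Step 3: the value at infinity.** For the even parity, we need one profile that is nonzero at infinity. Use quadrants, with $p_j=(j,0)^\top$ and $C=\begin{pmatrix}1&c\\c&1\end{pmatrix}$ for $0<c<1$. The bivariate normal orthant formula gives the value

$$\frac{2^K}{2\pi}\sum_{\varpi}\operatorname{sgn}\varpi\,\arcsin\frac c{\sqrt{v_\varpi}},\qquad v_\varpi=1+\sum_e\sigma_e^2\varpi(e)^2,$$

where $\varpi$ runs over permutations. Because the $\sigma_e$ are distinct, the rearrangement inequality gives a unique minimizer of $v_\varpi$. Its term dominates the odd Taylor coefficients in $c$ of high order. So the sum is nonzero for some $c$. ∎

### A.4 From Approximate to Exact Alignment

Let $\Xi\mid Y=y$ have law $\mathcal N(ym_e,S_e)$ on $\mathbb R^k$ in domain $e$. Assume that the $S_e$ are distinct and that the $2K$ *centres* $\pm m_e$ are distinct.

A *box function* is a finite combination of indicators of bounded open boxes, with coefficients in $\mathbb Q\cap[0,1]$. We require that the boxes have disjoint closures and that their face hyperplanes avoid the centres. For a function $\varphi$, let $B_{y,e}(r)$ be its average over the ellipsoid $\{ym_e+S_e^{1/2}z:|z|\le r\}$.

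**Proposition A.9.** *For every $\varepsilon,R>0$ there is $\eta>0$ with the following property. Let $\varphi$ be a box function with $|B_{y,e}(r)-B_{y,1}(r)|\le\eta$ for all $y,e,r$. Then there is a network $J(\xi,x,v,w)$, with independent standard Gaussian inputs $(x,v,w)\in\mathbb R^{k+2}\times\mathbb R^2\times\mathbb R^2$, such that:*

1. *$J$ is aligned, and remains so when $(\Xi,x,v)$ is put at any temperature;*
2. *$|\mathbb P_w(J>0)-\varphi(\xi)|\le\varepsilon$ for all $\xi,v$ and all $|x|\le R$;*
3. *if $\mathbb E_1[\varphi(\Xi)\mid Y=y]$ depends on $y$, then so does the law of $J$.*

*Proof.* It suffices to obtain an absolute constant times $\varepsilon$ in part 2. We may assume that $\varepsilon<1/8$ is rational and that $\mathbb P(|x|\le R)\ge1/2$. Put $n=k+2$. Below, $\mathbb E_e$ and copies refer to class $+1$.

**Step 1: ingredients.** A generic projection $U=a\cdot\Xi$ satisfies the hypotheses of Lemma A.8. Apply that lemma with $\rho^+=1+4\varepsilon$, and with a continuous compactly supported $\rho^-:[0,\infty)\to[0,1]$ equal to 1 on $[0,R]$.

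Regard the $f^{j,\pm}$ as families in $(\xi,v)$. Let $\mathcal L$ be their set of walls, closed under $\xi\mapsto-\xi$. Let $B$ be the sum of the absolute values of all their coefficients. Put $\theta=\sum_{\ell\in\mathcal L}\theta^\ell$, which is even in $\xi$. Choose a rational $\eta>0$ with

$$\eta\,(8B|\mathcal L|+2B+1)\le\varepsilon.$$

Given $\varphi$, write each box as $\bigcap_i\{\ell_i>0\}$ and replace it by $\bigcap_i\{\ell_i>t\}$. This gives a step family $\varphi_t$ with values in $[0,1]$ for small $|t|$. Define

$$\varphi_t^+=\frac{\varphi_t(\xi)+\varphi_t(-\xi)}2+4B\eta\,\theta_t,\qquad \varphi_t^-=\frac{\varphi_t(\xi)-\varphi_t(-\xi)}2.$$

Let $c^{j,\pm}$ be a copy of $\varphi^\pm$ in domain $j$ minus a copy in domain 1. The first $k$ coordinates of a uniform point on a sphere in $\mathbb R^{k+2}$ are uniform in the ball. So the copy of $\varphi^\pm$ in domain $j$ has profile $(B_{+,j}\pm B_{-,j})/2$, and the profile of $c^{j,\pm}$ is bounded by $\eta$ in absolute value.

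Let $\vartheta=\sum_\ell\theta^\ell$, summed over all walls of $F^\pm$ and $c^{j,\pm}$. A tilde will denote an average over rotations $O_1,\dots,O_M$. These rotations and a constant $\Lambda$ are chosen in Step 3. Set

$$H_t=\sum_\pm\Big[\tilde F^\pm_t(x)\,\varphi^\pm_t(\xi,v)-\sum_j\tilde c^{\,j,\pm}_t(x)\,f_t^{j,\pm}(\xi,v)\Big]+\Lambda\tilde\vartheta_t(x).$$

**Step 2: exact cancellation.** Rotations preserve expectations, and $x$ is independent of $(\Xi,v)$. By Lemma A.8, each bracket has expectation

$$\mathbb EF_t^\pm\cdot\mathbb E_e\varphi_t^\pm-(\mathbb E_e\varphi_t^\pm-\mathbb E_1\varphi_t^\pm)\cdot\mathbb EF_t^\pm=\mathbb EF_t^\pm\cdot\mathbb E_1\varphi_t^\pm$$

in class $+1$ of domain $e$. The two brackets are respectively even and odd in $\xi$. So in class $y$ of every domain,

$$\mathbb EH_t=\mathbb EF^+_t\cdot\mathbb E_1\varphi^+_t+y\,\mathbb EF^-_t\cdot\mathbb E_1\varphi^-_t+\Lambda\,\mathbb E\vartheta_t.\tag{6}$$

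The same calculation holds at every temperature.

**Step 3: monotonicity.** Regard $H$ as a function of its wall indicators, treating different rotations of a wall as different variables. Switching one indicator in $x$ changes the sum of the brackets by at most $\Lambda/M$, for a rational $\Lambda$ that depends only on the unrotated families. Fix this $\Lambda$.

By Lemma A.6, choose the rotations and a small $\delta$ so that, for all $x$ and $|t|\le\delta$,

$$|\tilde F_t^\pm(x)-\rho^\pm(|x|)|\le2\varepsilon,\qquad|\tilde c_t^{\,j,\pm}(x)|\le2\eta,\qquad\Lambda|\tilde\vartheta_t(x)|\le\eta.$$

As functions of the Boolean variables, clip $\tilde F^+$ to $[1+2\varepsilon,1+6\varepsilon]$, clip $\tilde F^-$ to $[-2\varepsilon,1+2\varepsilon]$, and clip each $\tilde c^{\,j,\pm}$ to $[-2\eta,2\eta]$. This changes no value that actually occurs and increases no increment. We can write

$$H=\frac{\tilde F^++\tilde F^-}2\,\varphi(\xi)+\frac{\tilde F^+-\tilde F^-}2\,\varphi(-\xi)+\Big(4B\eta\,\tilde F^+\theta-\sum_{j,\pm}\tilde c^{\,j,\pm}f^{j,\pm}\Big)+\Lambda\tilde\vartheta.\tag{7}$$

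The first two coefficients are nonnegative. Switching on the indicator of a wall in $\mathcal L$ raises $4B\eta\tilde F^+\theta$ by at least $4B\eta$, and changes the subtracted sum by at most $2B\eta$. The other indicators in $(\xi,v)$ do not occur in that sum. So $H$ is nondecreasing in every indicator in $(\xi,v)$.

Switching on an indicator in $x$ raises $\Lambda\tilde\vartheta$ by at least $\Lambda/M$, which covers any loss elsewhere. Thus $H$ is nondecreasing in all its variables.

**Step 4: the network.** By the choice of $\eta$, the last two terms of (7) total at most $\varepsilon$ in absolute value. Hence $-\varepsilon\le H_t\le1+7\varepsilon$, and $|H_0-\varphi(\xi)|\le9\varepsilon$ when $|x|\le R$.

Apply Lemma A.7 to $(H+\varepsilon)/(1+8\varepsilon)$. By (6), the survival function of $J$ on $[-\delta,\delta)$ is independent of the domain within each class. Since $J\in[-\delta,\delta]$, this proves part 1. The bound on $H_0-\varphi$ proves part 2. Part 3 follows from (6) at $t=0$, because $\mathbb EF_0^-\ge\frac12-\varepsilon>0$ and $\mathbb E_1\varphi^-_0\neq0$. ∎

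### A.5 Proofs of Theorems 3.2 and 3.3

By Assumption 2.2, networks of the latent factors can be written as networks of $X$, and conversely. We take the inputs $(x,v,w)$ of Proposition A.9 from unused coordinates of $V$.

*Proof of Theorem 3.2, (a)⇒(b).* Apply Proposition A.1(a) to $J_i\circ\psi$, after centring and whitening in each class and domain. It shows that every $J_i$ is aligned at every temperature. Nondegenerate Gaussian laws are mutually absolutely continuous, so the convergence in (a) also holds at every temperature. Passing to the limit gives (b).

*Proof of (b)⇒(a).* For a centre $c=ym_e$, let $r_c(\xi)=|S_e^{-1/2}(\xi-c)|$. By (b) and uniqueness of Laplace transforms in the variable $|z|^2$, the integral

$$\int\mathbf 1_A(ym_e+S_e^{1/2}z)\,\zeta(|z|)\,dz\tag{8}$$

is independent of $e$ for every bounded, compactly supported measurable $\zeta$.

Fix $\varepsilon$ and $R$, and take $\eta$ from Proposition A.9. Let $\zeta$ equal 1 on $[0,L]$, equal 0 beyond $L^2$, and be linear in $\log r$ in between. For small $a>0$, put

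$$\varphi'(\xi)=\mathbf 1_A(\xi)\,\zeta(|\xi|)\prod_c\mathbf 1[r_c(\xi)>a].$$

About a centre $c$, compare $\varphi'$ with $\mathbf 1_A\,\zeta(r_c)\,\mathbf 1[r_c>a]$. By (8), the ellipsoid averages of the latter are independent of $e$ within each class.

The two functions differ in two ways. First, $|\zeta(|\xi|)-\zeta(r_c(\xi))|=O(1/\log L)$ uniformly in $\xi$. Second, $\varphi'$ vanishes near the other centres, on a set of volume $O(a^k)$ at a distance from $c$ that is bounded below. This changes any ellipsoid average about $c$ by $O(a^k)$. For large $L$ and small $a$, the averages of $\varphi'$ thus agree across domains to within $\eta/2$, and $\mathbb E_e|\varphi'-\mathbf 1_A|\le\varepsilon$.

Approximate $\varphi'$ in $L^1$ by box functions supported where every $r_c>a/2$. Their ellipsoid averages converge uniformly in $r$, because all of them vanish for $r\le a/2$. So some box function $\varphi$ satisfies the hypothesis of Proposition A.9 and has $\mathbb E_e|\varphi-\mathbf 1_A|\le2\varepsilon$. The resulting aligned network satisfies

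$$\mathbb P^e\big(\mathbf 1[J>0]\ne\mathbf 1_A(\Xi)\big)\le3\varepsilon+\mathbb P(|x|>R).$$

Let $\varepsilon\to0$ and $R\to\infty$. ∎

*Proof of Theorem 3.3.* Take $k=1$, and let $\Xi$ be a generic projection of $Z_s$. Its class-conditional laws $\mathcal N(y\alpha_e,\sigma_e^2)$ have distinct $\sigma_e$ and distinct centres. Proposition A.9 uses seven coordinates of $V$. Let $V'$ denote the others, and put $g=(T,V',J)$. Given $Y$, the pair $(T,V')$ is independent of $J$ and has a fixed law. So $g$ is aligned whenever $J$ is.

**Part 1.** Choose a bounded open interval $I$ whose endpoints avoid the centres and whose probability differs between the two classes of domain 1. For a small positive rational $c$, the function $\varphi=c\mathbf 1_I$ satisfies the hypothesis of Proposition A.9. We obtain an aligned $J$ whose law depends on the class.

The log-likelihood ratio of $(T,J)$ is the sum of those of $T$ and $J$. The first has a positive density on $\mathbb R$. The second is conditionally independent of it and is nonzero with positive probability. With positive probability, then, the sum and its first term have strictly opposite signs. The Bayes error from $g$ is therefore strictly below $R^*$, and by alignment it is the same on all training domains.

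**Part 2.** For small $a>0$, put

$$\varphi(\xi)=\sum_e\mathbf 1\big[\,|\xi-\alpha_e|<a\sigma_e\big].$$

Uniformly in $r$ and $e$, we have $B_{+,e}(r)=\min(1,a/r)+O(a)$ and $B_{-,e}(r)=O(a)$. So for small $a$, Proposition A.9 applies with tolerance $\varepsilon/2$ and $R=1$. Fix the resulting network $J$.

When the spurious means are multiplied by $L$, use

$$J_L=J(\Xi/L,\;x/L,\;v/L,\;w).$$

Its first three inputs have the original means and temperature $1/L$. Hence $J_L$ is exactly aligned, by Proposition A.9(1).

As $L\to\infty$, with probability tending to one we have $|x/L|\le1$ and $\varphi(\Xi/L)=\mathbf 1[Y=1]$. For all large $L$, the rule that predicts $+1$ exactly when $J_L>0$ therefore has error at most $\varepsilon$ on every training domain. Reversing a domain exchanges the two class-conditional laws of $J_L$, so the same rule has error at least $1-\varepsilon$ there. ∎
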